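# The Optimal Tradeoff between Truthfulness and Suboptimality in Mediated Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*— In mediated electric vehicle (EV) charging, $n$ users report energy demands and a mediator schedules them over $T$ time slots. A user who departs from the schedule pays a quadratic penalty with coefficient $\lambda$. Han, Topcu and Pappas obtained approximate truthfulness in this game from joint differential privacy, at a cost in optimality. We determine the best tradeoff over all mechanisms, private or not. Suppose that rate limits are public, demands are at most one, and $T\ge4$. Take the worst case over rate limits, $L$-smooth convex objectives, and tariffs with maximal bill $c_{\max}$. At suboptimality $\sigma$, the least achievable gain per member for coalitions of at most $k$ users is**
$$\Theta\left(\min\left\{c_{\max},\ \frac{Tc_{\max}^2}{\lambda}\left(1+\frac{Lk\min\{n,kT\}}{\sigma}\right)\right\}\right).$$
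**For the load variance objective, the last fraction improves to $\min\{k,T,(Lkn/\sigma)^{1/3}\}^2$, which is tight when $k=1$ or $\max\{k,T\}\ge n/2$. The lower bounds hold for randomized mechanisms. The upper bounds are attained by deterministic mechanisms, which are not private.**

## I. Introduction

A mediator who coordinates EV charging relies on users to report their demands and to follow the resulting schedule. Users pay for electricity, so they may profit from doing neither. Han, Topcu and Pappas [1] modeled this as a game with a penalty for leaving the schedule. Building on [2], [3], they showed that an $\epsilon$-jointly differentially private mediator makes truthful behavior an $\eta$-approximate equilibrium, with
$$\eta=\gamma+2\epsilon c_{\max}+\delta .$$

The three terms have different origins. The term $\gamma$ accounts for disobedience and decreases with the penalty. The second accounts for influence on other users, and reducing it worsens the suboptimality bound. The term $\delta$ accounts for a user's influence on his own assignment. It is at least twice his bill, whatever the penalty. Both $\delta$ and the tradeoff with suboptimality are described in [1] as intrinsic, but no lower bound is given. That paper closes by asking how its approach compares with deterministic ones.

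Later work extends the privacy approach to cloud-based optimization [4] and to fully distributed aggregative optimization [5]. The tradeoffs found there are guarantees for particular algorithms. Imposition and fines have been used to turn approximate truthfulness into exact truthfulness [6], [7], and costly misreporting is classical in contract theory [8]. We know of no earlier lower bound covering all mechanisms in the charging game.

*Contribution:* We find the optimal worst-case tradeoff in the game of [1], in which only demands can be misreported. We also allow coalitions, such as the vehicles of a fleet operator. There are two main results.

The first (Theorem 14) is the formula in the abstract, which holds up to absolute constants for all values of its parameters. For a single user it has three consequences.

- Once $\sigma\ge L\min\{n,T\}$, there is no tradeoff, and the terms $2\epsilon c_{\max}$ and $\delta$ can both be avoided.
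- Below this threshold, the optimal gain is inversely proportional to $\sigma$ until it reaches the whole bill.
- Under exact optimization, no penalty coefficient gives a nontrivial worst-case guarantee.

The second (Theorem 15) concerns the load variance objective. Single users cause no tradeoff here, but coalitions do. For coalitions of at least half the users, the optimal gain scales as $\sigma^{-2/3}$ between a floor and a ceiling. The same proofs determine the size of a linear penalty that gives exact truthfulness.

The upper bounds use familiar tools: stability through regularization [9], [10], sensitivity of network flows [11], and the exponential mechanism [12], [13]. The cube root comes from separating the beginning of each augmenting path from its remainder. The dependence on $T$ in place of $n$ comes from applying the exponential mechanism to dual prices and averaging the users' responses.

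*Paper organization:* Section II defines the game. Section III constructs the mechanisms, and Section IV constructs the hard instances. Section V combines them into the main theorems.

## II. Mediator induced EV charging game

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for elementwise inequality. Energy is measured in units of the maximal demand $E_{\max}$. Other units are recovered by multiplying $\bar p$ by $E_{\max}$ and each of $\mu,\lambda,L$ by $E_{\max}^2$. Throughout, $T\ge4$, $1\le k\le n$, and $\lambda,L,\sigma>0$. Constants in $O,\Omega,\Theta$ are absolute.

### B. Electric vehicle charging with a mediator

User $i$ has rate limits $\bar r_i\in\mathbb R^T_+$ and a demand $E_i$. The profiles that deliver energy $e$ form the set
$$\mathcal C_i(e)=\{v:\ 0\preceq v\preceq\bar r_i,\ \langle\mathbf 1,v\rangle=e\}.$$
A *mechanism* $M$ maps reports $E$ to a possibly random schedule $r$ with $r_i\in\mathcal C_i(E_i)$. Write $x=\sum_j r_j$ and $r_S=\sum_{j\in S}r_j$.

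The mediator has a convex objective $U:\mathbb R^T\to\mathbb R$, whose least feasible value is $U^*(E)$. The *suboptimality* of $M$ is $\sup_E\,(\mathbb E\,U(x)-U^*(E))$. We consider two classes of objectives:

- *smooth objectives*, whose gradient is $L$-Lipschitz, as in [1];
- *variance objectives* $U(x)=\frac L2\|x+d\|^2$ with a base load $d\succeq0$, as in [2].

A *tariff* consists of $\mu>0$ and $\bar p\in\mathbb R_+^T$. The bill of a set $S$ of users is
$$B_S(r)=\langle\mu x+\bar p,\ r_S\rangle .$$
Every price, and hence every individual bill, is at most $c_{\max}=\mu n+\|\bar p\|_\infty$. For any two schedules,
$$B_S(r')-B_S(r)=\langle\mu x+\bar p,\ r'_S-r_S\rangle+\mu\langle x'-x,\ r'_S\rangle. \tag{1}$$

### C. Deviations and the optimal tradeoff

**Assumption 1** (Limited misreport). *Rate limits are public. True and reported demands lie in $[0,\min\{1,\langle\mathbf 1,\bar r_i\rangle\}]$. Whatever he reports, a user must charge his true demand.*

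The last requirement corresponds to Definition 8 of [1]. Without it, a user could report zero and pay nothing.

**Definition 2** (Gain). At true demands $E$, a coalition $S$ may submit reports $E'$ with $E'_j=E_j$ for $j\notin S$. It observes $r'\sim M(E')$, chooses profiles $y_i\in\mathcal C_i(E_i)$ for $i\in S$, and pays
$$B_S(y_S,r'_{-S})+\lambda\sum_{i\in S}\|y_i-r_i'\|^2 .$$
Its *gain* is $\mathbb E B_S(M(E))$ minus this expected payment, divided by $|S|$. Let $\eta_k(M)$ be the supremum of the gain over all $E$, all $S$ with $1\le|S|\le k$, and all deviations.

Thus truthful behavior is an $\eta$-approximate equilibrium in the sense of [1] exactly when $\eta_1(M)\le\eta$.

**Definition 3** (Optimal tradeoff). Fix $n,T,k,\lambda,L,\sigma,c_{\max}$ and a class of objectives. An *instance* consists of rate limits, a tariff with the given $c_{\max}$, and an objective in the class. Define
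$$\eta^*=\sup_{\text{instances}}\ \inf\{\eta_k(M):\ M\text{ has suboptimality at most }\sigma\}.$$

The mechanism may depend on the instance. Our bounds are expressed through the function
$$\Psi(\kappa)=\min\{c_{\max},\ Tc_{\max}^2(1+\kappa)^2/\lambda\}.$$

## III. Truthfulness via stability

This section first reduces truthfulness to a Lipschitz condition on bills. It then verifies that condition for two deterministic mechanisms.

### A. Stability induces truthfulness

**Definition 4** (Stability). A deterministic mechanism is *$\kappa$-stable* if
$$|B_S(M(E'))-B_S(M(E))|\le\kappa c_{\max}\|E'-E\|_1$$
whenever $|S|\le k$ and $E,E'$ agree outside $S$.

**Lemma 5.** *If $M$ is $\kappa$-stable, then $\eta_k(M)\le\Psi(\kappa)$.*

*Proof:* Payments are nonnegative, so the gain is at most $c_{\max}$. Next let $s_i=\|y_i-r'_i\|_1$, and note that $s_i\ge|E_i-E'_i|$. Misreporting lowers the coalition's bill by at most $\kappa c_{\max}\sum_i s_i$. By (1), replacing each $r_i'$ with $y_i$ lowers it by at most a further $2c_{\max}\sum_i s_i$. The penalty is at least $\lambda\sum_i s_i^2/T$. Hence the gain is at most
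$$\max_{s\ge0}\ \big[(\kappa+2)c_{\max}s-\lambda s^2/T\big]=\frac{(\kappa+2)^2Tc_{\max}^2}{4\lambda}.\qquad\blacksquare$$

### B. A regularized mechanism

Number the slots so that $\bar p(1)\le\dots\le\bar p(T)$, and set $\bar p(0)=0$. Let $\omega_t=(\bar p(t)-\bar p(t-1))/\|\bar p\|_\infty$, with $\omega_t=0$ if $\bar p=0$. Define
$$R(v)=\|v\|^2+\sum_{t=1}^T\omega_t\Big(\sum_{u\ge t}v(u)\Big)^2 .$$
We have $\sum_t\omega_t\le1$ and
$$\langle\bar p,v\rangle=\|\bar p\|_\infty\sum_t\omega_t\sum_{u\ge t}v(u). \tag{2}$$
Every feasible aggregate satisfies $\|x\|\le n$, so the Cauchy–Schwarz inequality gives
$$|\langle\mu x+\bar p,v\rangle|\le c_{\max}\sqrt{R(v)}. \tag{3}$$

The mechanism $M^{\rm reg}$ returns the unique feasible minimizer of
$$U(x)+\frac\tau2\sum_jR(r_j),\qquad\tau=\sigma/n .$$
Since $0\le R(r_j)\le2$, its suboptimality is at most $\sigma$.

We represent a schedule as a flow $f$. The network has one node per slot and nodes $(j,0),\dots,(j,T)$ for each user $j$. The supply $E_j$ enters at $(j,0)$. For $t\ge1$ there are two arcs:

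- $(j,t-1)\to(j,t)$, which carries $\sum_{u\ge t}r_j(u)$ and has weight $\omega_t$;
- $(j,t)\to t$, which carries $r_j(t)$ and has weight $1$.

Writing $\omega_a$ for the weight of arc $a$, we have $\sum_jR(r_j)=\sum_a\omega_af_a^2$.

A path or cycle *conforms* to a flow $\phi$ if it uses only arcs with $\phi_a\ne0$, each in the direction given by the sign of $\phi_a$. The next lemma is a quantitative form of the ripple argument of [11].

**Lemma 6.** *Let $U(x)=\frac{L_0}2\|x\|^2+\langle q,x\rangle$ with $L_0\ge0$. Raise the demand of user $i$ by $\Delta>0$, and let $\phi$ and $z$ be the resulting changes in the flow and the aggregate of $M^{\rm reg}$. Then $z\succeq0$. The flow $\phi$ is a nonnegative combination, with coefficients summing to $\Delta$, of conforming simple paths from $(i,0)$ to slots. Every conforming simple path $Q$ from a slot $s$ to another slot $t$ satisfies*
$$0<\tau\sum_{a\in Q}\omega_a|\phi_a|\le L_0\,(z(s)-z(t)). \tag{4}$$

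*Proof:* Let $f,f'$ be the two optimal flows, and let $\chi$ be the signed incidence vector of $Q$. For small $\theta>0$, both $f+\theta\chi$ and $f'-\theta\chi$ lie coordinatewise between $f$ and $f'$. They are therefore feasible for the respective demands. Adding the two first-order optimality conditions gives the second inequality in (4). The first holds because $Q$ contains an arc of weight one.

The same argument with $s=t$ rules out conforming cycles, since every cycle visits a slot. By flow decomposition [14], $\phi$ is then a nonnegative combination of conforming simple paths. Each starts at $(i,0)$ or at a slot with $z<0$, and ends at a slot with $z>0$. Inequality (4) excludes the second kind of start, so $z\succeq0$. ■

**Lemma 7.** *For a smooth objective, $M^{\rm reg}$ is $(2+\sqrt{Lkn/\sigma})$-stable.*

*Proof:* Let $\varrho_j(q,e)$ minimize $\langle q,v\rangle+\frac\tau2R(v)$ over $\mathcal C_j(e)$. By Lemma 6 with one user and $L_0=0$, it is coordinatewise nondecreasing in $e$.

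Let $r,r'$ be the outputs at $E,E'$. Put $q=\nabla U(x)$, $q'=\nabla U(x')$ and $D=\|E'-E\|_1$. Optimality gives $r_j=\varrho_j(q,E_j)$ and $r_j'=\varrho_j(q',E'_j)$. Write $r_j'-r_j=u_j+v_j$, where
$$u_j=\varrho_j(q,E_j')-r_j,\qquad v_j=r'_j-\varrho_j(q,E'_j).$$
Monotonicity gives $\sum_j\|u_j\|_1=D$.

Adding the optimality conditions for $\varrho_j(q,E_j')$ and $\varrho_j(q',E_j')$ gives $\tau R(v_j)\le-\langle q'-q,v_j\rangle$. Smooth convex functions satisfy $\langle q'-q,x'-x\rangle\ge\|q'-q\|^2/L$ [15]. Therefore $W^2:=\sum_jR(v_j)$ satisfies
$$\tau W^2\le\|q'-q\|D-\|q'-q\|^2/L\le LD^2/4 .$$

By (3), the first term of (1) is at most $c_{\max}(D+\sqrt k\,W)$ in absolute value. The second is at most $\mu k(D+\sqrt n\,W)\le\mu n(D+\sqrt k\,W)$. Their sum is at most $c_{\max}D(2+\sqrt{kL/\tau})$. ■

For variance objectives, a long augmenting path must pass many slots that share the added load. This improves the square root to a cube root.

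**Lemma 8.** *For a variance objective, $M^{\rm reg}$ is $\kappa$-stable with*
$$\kappa=1+\min\{k,\ 2T,\ 3\lceil(Lkn/\sigma)^{1/3}\rceil\}.$$

*Proof:* By the triangle inequality, it suffices to raise one demand by $\Delta$. Apply Lemma 6 with $L_0=L$. Since $\|z\|_1=\Delta$, the second term of (1) is at most $c_{\max}\Delta$ in absolute value. We bound the first term in three ways.

Every arc has $|\phi_a|\le\Delta$. By (2) and $\|x\|_1\le n$, each member of $S$ contributes at most $c_{\max}\Delta$. This gives the bound $kc_{\max}\Delta$.

Next fix an integer $H\ge1$. Cut each path at the $H$th slot it visits, if there is one, into a *head* and a *tail*. A path with fewer slots is all head. A head uses fewer than $2H$ arcs incident to slots, so the heads together contribute at most $2Hc_{\max}\Delta$. For $H=T$ the tails are empty, which gives the second bound.

By (4), $z$ decreases along the slots of each path. As $z\succeq0$ and $\|z\|_1=\Delta$, its value at the $H$th slot is at most $\Delta/H$. Applying (4) again, every tail $Q$ satisfies
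$$\sum_{a\in Q}\omega_a|\phi_a|\le\frac{L\Delta}{H\tau}.$$
Let $\hat\phi$ be the combination of the tails, and let $\hat\phi_j\in\mathbb R^T$ be the change it makes in user $j$'s profile. The flow $\hat\phi$ is conserved at all user nodes, and $|\hat\phi_a|\le|\phi_a|$. Hence
$$\sum_jR(\hat\phi_j)=\sum_a\omega_a\hat\phi_a^2\le\sum_a\omega_a|\phi_a||\hat\phi_a|\le\frac{L\Delta^2}{H\tau}.$$
By (3), the tails contribute at most $c_{\max}\Delta\sqrt{kL/(H\tau)}$. For $H=\lceil(kL/\tau)^{1/3}\rceil$, this is at most $Hc_{\max}\Delta$. Adding the heads gives the third bound. ■

### C. An averaged exponential mechanism

Regularization incurs a loss for each user, which is wasteful when $n>kT$. The second mechanism incurs a loss for each slot.

Let $V(x)=U(x)+\frac a2\|x\|^2$ with $a=\min\{L,\sigma/n^2\}$. Its convex conjugate $V^*$ is finite and $1/(2L)$-strongly convex, and has a Lipschitz gradient.

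For $q\in\mathbb R^T$, let $G_j(q,e)\in\mathcal C_j(e)$ fill the slots in increasing order of $q$, with ties broken by index. This profile minimizes $\langle q,\cdot\rangle$ over $\mathcal C_j(e)$ and is coordinatewise nondecreasing in $e$. Define
$$\Phi_E(q)=V^*(q)-\sum_j\langle q,G_j(q,E_j)\rangle,\qquad\beta=2T/\sigma,$$
and let $\pi_E$ have density proportional to $e^{-\beta\Phi_E}$. The mechanism is
$$M_j^{\rm exp}(E)=\mathbb E_{q\sim\pi_E}\,G_j(q,E_j).$$
It is deterministic, and it is feasible by convexity. We do not analyze the cost of evaluating this integral.

**Lemma 9.** *For a smooth objective, $M^{\rm exp}$ has suboptimality at most $\sigma$ and is $(2+2k\sqrt{LT/\sigma})$-stable.*

*Proof:* The function $\Phi_E$ is $1/(2L)$-strongly convex. Almost everywhere,
$$\nabla\Phi_E(q)=\xi(q)-\sum_jG_j(q,E_j),\qquad\xi:=\nabla V^* .$$
This gradient grows at most linearly, so integration by parts gives
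$$\mathbb E\nabla\Phi_E=0,\qquad\mathbb E\langle q,\nabla\Phi_E\rangle=T/\beta .$$
(The second identity is a form of the temperature bound in [16].) By the first, $\mathbb E\xi$ equals the output aggregate $x$.

Let $x^*$ be an optimal aggregate for $U$. Since $q=\nabla V(\xi)$ and the profiles $G_j$ minimize $\langle q,\cdot\rangle$,
$$V(\xi)-V(x^*)\le\langle q,\xi-x^*\rangle\le\langle q,\nabla\Phi_E\rangle .$$
Jensen's inequality gives $U(x)\le V(x)\le V(x^*)+\sigma/2\le U^*(E)+\sigma$.

For stability, put $D=\|E'-E\|_1$ and $\psi=\Phi_{E'}-\Phi_E$. Monotonicity of $G_j$ gives $\|\nabla\psi\|\le D$ almost everywhere. For $\theta\in[0,1]$, consider the density proportional to $e^{-\beta(\Phi_E+\theta\psi)}$.

We use the following Poincaré inequality [17]: a density $e^{-F}$ with $F$ $\alpha$-strongly convex satisfies $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2/\alpha$ for Lipschitz $\psi$. Here it gives $\operatorname{Var}_\theta\psi\le2LD^2/\beta$. Thus any measurable $\varphi$ with values in $[0,1]$ satisfies
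$$\Big|\frac d{d\theta}\mathbb E_\theta\varphi\Big|=\beta|\operatorname{Cov}_\theta(\varphi,\psi)|\le\zeta D,\qquad\zeta:=\sqrt{LT/\sigma}.$$

We now change first the distribution of $q$ and then the demands inside the $G_j$. The function $\langle\mu x+\bar p,\sum_{j\in S}G_j(q,E_j)\rangle$ takes values in $[0,kc_{\max}]$. So the first term of (1) is at most $c_{\max}(k\zeta+1)D$ in absolute value. Likewise $\|x'-x\|_\infty\le(n\zeta+1)D$, so the second term is at most $\mu k(n\zeta+1)D\le c_{\max}(k\zeta+1)D$. ■

## IV. Instances that force manipulation

This section constructs instances in which near-optimality forces a bill to rise quickly with reported demand. Mechanisms may now be randomized.

### A. Steep bills induce misreports

Fix any $\mu\le c_{\max}/(100n)$. All our instances have the following form:

- Some slots are *expensive*, with base price $p=c_{\max}-\mu n$. The others have base price zero.
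- At least $T/2$ of the others are *spare*, and every user has access to them.
- Rate limits equal one on accessible slots and zero elsewhere.
- Users who are not mentioned have demand zero.

For $0<h\le1$, call such an instance *$h$-steep* if every mechanism with suboptimality at most $\sigma$ admits a coalition $S$ with $1\le|S|\le k$ and profiles $E^-,E^+$ such that:

1. $E^-$ and $E^+$ agree outside $S$, and $0\le E_i^+-E_i^-\le h$ for $i\in S$;
2. the expected energy assigned to $S$ in expensive slots is larger at $E^+$ than at $E^-$ by at least $|S|/12$.

**Lemma 10.** *On an $h$-steep instance, every mechanism with suboptimality at most $\sigma$ has $\eta_k(M)=\Omega(\Psi(1/h))$.*

*Proof:* Let $b(E)=\mathbb EB_S(M(E))/|S|$. Then $b(E^+)-b(E^-)\ge p/12-\mu n$. Divide the segment from $E^-$ to $E^+$ into $J$ equal steps $E^0,\dots,E^J$.

At true demands $E^l$, let $S$ report $E^{l-1}$. Each member then adds his missing energy, at most $h/J$, evenly to the spare slots. This is feasible because no entry of his profile exceeds his total demand. By (1), the addition raises the bill by at most $2\mu n/J$ per member. The penalty per member is at most $2\lambda h^2/(TJ^2)$.

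Averaging the gain over $l$ and using $p/12-3\mu n\ge c_{\max}/20$ gives
$$\eta_k(M)\ge\frac{c_{\max}}{20J}-\frac{2\lambda h^2}{TJ^2}. \tag{5}$$
Choose $J=\lceil80\lambda h^2/(Tc_{\max})\rceil$. Then $\eta_k(M)\ge c_{\max}/(40J)$, which proves the claim. ■

These deviations use only the members' own assignments. The bound therefore holds even if the rest of the schedule is hidden from them.

**Lemma 11.** *There is a $1$-steep instance with a variance objective.*

*Proof:* Let slot 1 be expensive and all others spare. Set $d(1)=0$ and $d(t)=1+2\sigma/L$ for $t>1$. Consider one user with access to all slots.

At demand one, the optimum uses only slot 1. By convexity, moving energy $Z$ to spare slots increases $U$ by at least $2\sigma Z$. His expected expensive energy is therefore at least $1/2$. At demand zero it is zero. ■

### B. Two constructions

Both constructions use $m$ disjoint groups of users. Each group has a low and a high setting of demands. In every combination of settings, $U(x)-U^*$ is at least a sum of nonnegative group losses $F_g$.

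Average the suboptimality over all $2^m$ combinations. This yields a group $g$, and a setting of the other groups, for which
$$\mathbb E_-F_g+\mathbb E_+F_g\le2\sigma/m. \tag{6}$$
Here the subscripts indicate the setting of group $g$. We write $Z_g$ for that group's energy in spare slots.

**Lemma 12.** *Let $m=\min\{\lfloor n/k\rfloor,\lfloor T/4\rfloor\}$ and $h=\frac8k\sqrt{\sigma/(Lm)}$. If $h\le1$, there is an $h$-steep instance with a smooth objective.*

*Proof:* Each group has $k$ users and two slots of its own: $a_g$, with base price zero, and $b_g$, which is expensive. All remaining slots are spare. The users of a group have a common demand, equal to $1-h$ (low) or $1$ (high). Define
$$N_g=x(a_g)+(1-h)x(b_g)-k(1-h),$$
$$U(x)=\frac L4\sum_gN_g^2+A\sum_{t\text{ spare}}x(t),\qquad A=\frac{8\sigma}{mhk}.$$
The gradient of $U$ is $L$-Lipschitz. Also $U^*=0$, because a low group can use only $a_g$ and a high group only $b_g$.

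Take $F_g=\frac L4N_g^2+AZ_g$. By (6) and Cauchy–Schwarz,
$$\mathbb E_-|N_g|+\mathbb E_+|N_g|\le4\sqrt{\sigma/(Lm)}=hk/2,\qquad\mathbb E_+Z_g\le hk/4 .$$

Put $Y=x(b_g)$. In the low setting $N_g=-hY-Z_g$, so $hY\le|N_g|$. In the high setting $N_g=hk-hY-Z_g$, so $hY\ge hk-|N_g|-Z_g$. Hence $\mathbb E_+Y-\mathbb E_-Y\ge k/4$. Take $S$ to be group $g$. ■

For variance objectives, we instead amplify a change in demand by passing it along a chain of users.

**Lemma 13.** *Let $K=\min\{k,\ T,\ (Lkn/\sigma)^{1/3},\ (Lk^2T/\sigma)^{1/4}\}$. If $K\ge64$, there is an $h$-steep instance with a variance objective and $1/h\ge K/64$.*

*Proof:* Let $\ell$ be the largest even integer not exceeding $K/32$. Put
$$w=\lfloor k/(2\ell)\rfloor,\qquad m=\min\{\lfloor n/k\rfloor,\lfloor T/(4\ell)\rfloor\}.$$
Then $w\ge k/(4\ell)$ and $m\ge\min\{n/(2k),T/(8\ell)\}$. The definition of $K$ gives $Lmk^2\ge2^{13}\ell^3\sigma$, and therefore
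$$\sqrt{8\ell\sigma/(Lm)}\le w/8. \tag{7}$$

Each group has its own slots $0,\dots,\ell$, of which the odd ones are expensive. All remaining slots are spare. A group contains $2\ell w\le k$ users:

- For $j=1,\dots,\ell$, *link $j$* consists of $w$ users with demand one and access to slots $j-1$ and $j$.
- There are $\ell w$ *injectors* with access to slot $0$. Each has demand $0$ (low) or $1/\ell$ (high).

The base load is $0$ on slots $0,\dots,\ell-1$ and $w$ on slot $\ell$. On spare slots it is $2w+A/L$, where $A=16\sigma/(mw)$.

Let $Y_j$ be the energy that link $j$ places in slot $j$. Consider the schedule that uses no spare slot and has
$$Y_j^*=0\ \text{ (low)},\qquad Y_j^*=w\Big(1-\frac j{\ell+1}\Big)\ \text{ (high)}.$$
Its aggregate $x^*$ makes $x^*+d$ constant on the slots of each group, with value at most $2w$. Expanding $U$ around $x^*$ gives, for every feasible schedule,
$$U(x)-U(x^*)\ge\sum_gF_g,\qquad F_g=\frac L2\|x_g-x_g^*\|^2+AZ_g,$$
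where $x_g$ is the restriction of $x$ to the slots of group $g$. In particular, $x^*$ is optimal.

Fix the group given by (6), and let $I$ be the total demand of its injectors. Conservation of energy gives
$$\sum_{t<j}x_g(t)=I+jw-Y_j-Z'$$
for some $Z'\in[0,Z_g]$. Therefore
$$|Y_j-Y_j^*|\le\sqrt\ell\,\|x_g-x_g^*\|+Z_g .$$
By (6), (7) and Cauchy–Schwarz, the expectations of the right side in the two settings sum to at most $w/8+w/8$.

Let $S$ consist of the injectors and the odd links, so that $|S|=3\ell w/2$. Its expensive energy is $\sum_{j\text{ odd}}Y_j$. From the low to the high setting, the expectation of this quantity rises by at least
$$\sum_{j\text{ odd}}\Big[w\Big(1-\frac j{\ell+1}\Big)-\frac w4\Big]\ge\frac{\ell w}4-\frac{\ell w}8=\frac{|S|}{12}.$$
The instance is therefore $(1/\ell)$-steep, and $\ell\ge K/64$. ■

## V. Tradeoffs between truthfulness and suboptimality

We can now state the main results. In both theorems, the upper bound is attained by a deterministic mechanism for every tariff. The lower bound holds against randomized mechanisms for each $\mu\le c_{\max}/(100n)$, with suitable base prices.

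**Theorem 14** (Smooth objectives). *Under Assumption 1, the class of smooth objectives has*
$$\eta^*=\Theta(\Psi(\kappa_{\rm sm})),\qquad\kappa_{\rm sm}=\sqrt{\frac{Lk\min\{n,kT\}}\sigma}.$$

*Proof:* Use $M^{\rm reg}$ if $n\le kT$ and $M^{\rm exp}$ otherwise. Lemmas 5, 7 and 9 give the upper bound.

For the lower bound, Lemmas 10 and 11 give $\eta^*=\Omega(\Psi(1))$. In Lemma 12 we have $mk^2\ge k\min\{n,kT\}/8$, so $1/h\ge\kappa_{\rm sm}/\sqrt{512}$. If $h\le1$, Lemma 10 gives the claim. Otherwise $\kappa_{\rm sm}=O(1)$, and the first bound suffices. ■

**Theorem 15** (Variance objectives). *Let $\kappa_{\rm var}=\min\{k,T,(Lkn/\sigma)^{1/3}\}$ and $K=\min\{\kappa_{\rm var},(Lk^2T/\sigma)^{1/4}\}$. Under Assumption 1, the class of variance objectives has*
$$\Omega(\Psi(K))\le\eta^*\le O(\Psi(\kappa_{\rm var})).$$
*In particular, $\eta^*=\Theta(\Psi(\kappa_{\rm var}))$ if $k=1$ or $\max\{k,T\}\ge n/2$.*

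*Proof:* Lemmas 5 and 8 give the upper bound. The lower bound follows from Lemma 10, using Lemma 13 when $K\ge64$ and Lemma 11 otherwise.

If $k=1$, both bounds are $\Theta(\Psi(1))$. If $\max\{k,T\}\ge n/2$, then
$$Lk^2T/\sigma\ge\tfrac12\min\{k,T\}\cdot Lkn/\sigma\ge\tfrac12\kappa_{\rm var}^4 ,$$
so $K=\Theta(\kappa_{\rm var})$. ■

To compare the theorems, take $k=n$ and write $\sigma=\alpha Ln^2$, so that $\alpha\le1$ measures relative suboptimality. Below the ceiling $c_{\max}$, the optimal gain is of order $Tc_{\max}^2/\lambda$ times
$$\alpha^{-1}\ \text{ for smooth objectives},\qquad\min\{n,T,\alpha^{-1/3}\}^2\ \text{ for variance objectives}.$$

The mechanisms do not depend on the penalty. With a different penalty, they become exactly truthful.

**Corollary 16** (Exact truthfulness). *Replace the quadratic penalty by $\Lambda\|y_i-r_i'\|_1$. The least $\Lambda$ for which every instance with a smooth objective has a mechanism with $\eta_k(M)=0$ and suboptimality at most $\sigma$ is $\Theta(c_{\max}(1+\kappa_{\rm sm}))$. For variance objectives it is $\Theta(c_{\max}(1+\kappa_{\rm var}))$, provided that $k=1$ or $\max\{k,T\}\ge n/2$.*

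*Proof:* By the proof of Lemma 5, a $\kappa$-stable mechanism has no profitable deviation once $\Lambda\ge(\kappa+2)c_{\max}$. On an $h$-steep instance, the proof of (5) with $J=1$ gives a gain of at least $c_{\max}/20-\Lambda h$. Use the same mechanisms and instances as in the two theorems. ■

**Remark 17.** For $k=1$, the tradeoff in Theorem 14 begins at $\sigma\approx L\min\{n,T\}$. A standard two-point argument shows that joint differential privacy with $\epsilon\le1$ cannot reach much below this point in the worst case.

For $n\ge2$, form $m=\lfloor\min\{n,T\}/2\rfloor$ groups with two users and two slots each. Let $U=\frac L4\sum_g(x(a_g)-x(b_g))^2$. One user has demand $0$ or $1$ and access only to $a_g$. The other has demand $1$ and access to both slots. Then $U^*=0$.

Let $\nu=r(a_g)-r(b_g)$ for the second user. Joint privacy gives $\mathbb P_-(\nu<-\frac12)+\mathbb P_+(\nu\ge-\frac12)\ge e^{-\epsilon}$. Each of these events costs at least $L/16$ in its setting, so (6) yields $\sigma\ge e^{-\epsilon}Lm/32$.

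## VI. Conclusions and future work

We determined, up to constants, the optimal worst-case tradeoff between truthfulness and suboptimality for smooth objectives in the charging game of [1]. Randomization improves it by at most a constant factor. For single users, a tradeoff exists only at very small suboptimality, and it disappears for load variance. For large coalitions, it is present even for load variance.

Three questions remain. For variance objectives, our bounds do not always match when $1\ll k\ll n$ and $T\ll n$. Our lower bounds use dominant base prices chosen against the objective, so better guarantees may hold for pure congestion pricing or for tariffs aligned with $U$. Finally, our mechanisms provide no privacy, and we have not determined the optimal tradeoff when privacy is also required.
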